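# On the Worst-Case Delay of Random Access Networks with Aggregators: Polynomial for Three, Superpolynomial for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ aggregators that forward packets to a sink by slotted random access with multi-packet reception (MPR). The arrivals are bounded and i.i.d. over slots, but may be correlated across aggregators. The channel is fixed and memoryless, interference never helps, and every aggregator has a positive success probability under full contention. We ask how large the stationary mean backlog can be at utilization $1-\varepsilon$, that is, when each packet of a stable traffic is erased with probability $\varepsilon$.

The backlog is $O(1/\varepsilon)$ for two aggregators, and for any number of them under a strong MPR condition. It is $O(\varepsilon^{-3})$ for three. The $1/\varepsilon$ law already fails for three-user collision ALOHA with independent Bernoulli arrivals: for any $\nu>0$, the worst case exceeds $\varepsilon^{-2+\nu}$ for small $\varepsilon$ if the transmission probability is close enough to one. For four aggregators there is no general polynomial bound. On one explicit channel, correlated arrivals chosen for each $\varepsilon$ give a mean delay of at least $\exp(\varepsilon^{-1/2+o(1)})$. Conversely, for every fixed $N$ the backlog is at most $\exp(\varepsilon^{-O(\log(1/\varepsilon))})$.

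## I. Introduction

Aggregators are a common way to collect data in Internet of Things networks. They store the sensor packets that the sink fails to decode and forward them over a shared channel. Their queues interact, since an empty aggregator causes no interference. Their arrivals are also correlated, since they overflow from the same sink. Pappas, Dimitriou and Chen [1] analyzed two such aggregators. They derived the stability conditions and, for the symmetric system, delay bounds that are inversely proportional to the spare capacity. They left networks with more aggregators to future work.

The stability of interacting queues has been studied since [2]. Dominant systems [3] give a recursive description of the stability region for any number of queues [4], [5], although it is not explicit in general. Delay is understood mainly for two queues, through boundary value problems [1], [6], [9] or symmetry [7], [8]. The explicit formulas have the form of Kingman's single-queue bound [10], which grows like $1/\varepsilon$ at utilization $1-\varepsilon$. This suggests that a margin from the stability boundary is enough to guarantee a moderate delay. We examine whether this remains true for more than two aggregators.

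Faster growth is known in other models. In carrier-sense networks, slow mixing causes long starvation periods, and the delay can be a high power of $1/\varepsilon$ or exponential in it [11], [12]. Quadratic growth was found in [13] for nodes that hold on to the medium. In those works the slow dynamics come from the protocol, through activation rates that grow with the load or through queue-dependent release rules. Stable multiclass networks with unusually heavy queue tails appear in [14]. Our protocol is fixed and memoryless, and it depends on the queues only through which of them are empty.

### A. Contributions

Let $B(\varepsilon)$ be the largest stationary mean backlog at utilization $1-\varepsilon$ on a given channel. Under the assumptions of Section II, we prove the following as $\varepsilon\to0$.

| Network | Bound on $B(\varepsilon)$ | Theorem |
|---|---|---|
| $N\le2$, or any $N$ with strong MPR | $\le C/\varepsilon$ | IV.1 |
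| $N=3$ | $\le C/\varepsilon^{3}$ | IV.1 |
| $N=3$, collision ALOHA, transmission probability near $1$ | $\ge\varepsilon^{-2+\nu}$ | V.3 |
| $N\ge4$, an explicit channel | $\ge\exp\big(c/\sqrt{\varepsilon\ln(1/\varepsilon)}\big)$ | V.1 |
| Any $N$ | $\le\exp\big(\varepsilon^{-C\ln(1/\varepsilon)}\big)$ | IV.3 |

Thus, utilization gives a polynomial backlog guarantee on every channel if and only if $N\le3$. The upper bounds cover the whole interior of the stability region and do not require knowing that region. We are not aware of earlier bounds of this kind for three or more interacting queues. In the lower bounds the channel is fixed, all arrival and service rates are bounded away from zero, and the arrival law depends on $\varepsilon$.

Section II presents the model and Section III the dominant systems. Sections IV and V contain the upper and the lower bounds, and Section VI lists the questions that remain open.

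## II. System Model

### A. Network Layer Model

There are $N$ aggregators with infinite buffers, indexed by $[N]=\{1,\dots,N\}$. In slot $t$, aggregator $i$ accepts $A_i(t)\in\{0,\dots,M\}$ packets from its sensors. The vectors $A(t)$ are i.i.d., and their coordinates may have any joint law. Let $X(t)$ be the vector of queue lengths at the beginning of slot $t$. We write $S(x)=\{i:x_i>0\}$, $|x|=\sum_i|x_i|$ and $\|x\|=\max_i|x_i|$.

### B. Physical Layer Model

The access decisions and the fading in slot $t$ are described by a random map $D_t$. If $S$ is the set of nonempty queues, then $D_t(S)\subseteq S$ is the set of aggregators whose packets reach the sink. The maps $D_t$ are i.i.d. and independent of the arrivals, and

$$X_i(t+1)=X_i(t)-\mathbf 1\{i\in D_t(S(X(t)))\}+A_i(t).$$

Let $\mu_i(S)=\Pr(i\in D(S))$. We assume throughout:

- **(C1)** If $i\in S'\subseteq S$ and $i\in D(S)$, then $i\in D(S')$.
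- **(C2)** $\kappa:=\min_i\mu_i([N])>0$.

Both hold for the SINR model with Rayleigh fading of [1] with positive transmission probabilities. They also hold for collision ALOHA with transmission probabilities in $(0,1)$.

The channel has *strong MPR* if there are weights $w_i>0$ such that $\sum_{i\in S}w_i\mu_i(S)$ is strictly increasing in $S$. For $N=2$ this is the strict form of the convexity condition for the stability region [8]. For symmetric Rayleigh links with transmission probability $\alpha$ and SINR threshold $\gamma$, it holds when $\alpha\gamma/(1+\gamma)<1/N$.

### C. Utilization

An arrival law is *stable* if there is no initial state from which $|X(t)|\to\infty$ with positive probability. This weak requirement suffices for the upper bounds. The examples in the lower bounds are positive recurrent.

For $0<\varepsilon\le1/2$, let $A^\varepsilon$ be obtained from $A$ by erasing each packet independently with probability $\varepsilon$. Define

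$$B(\varepsilon)=\sup_{A\text{ stable}}\ \big\{\text{stationary mean of }|X|\text{ under }A^\varepsilon\big\}.$$

The stationary law exists by Section III. For independent Bernoulli arrivals, the constraint says that the rate vector lies in $1-\varepsilon$ times the stability region. By Little's law, the mean delay is the mean backlog divided by the total arrival rate.

The positive constants $c$ and $C$ may change from line to line. They may depend on $N$, $M$ and the channel, but not on $\varepsilon$ or on the arrival law.

## III. Stability and Preliminary Analysis

We use the dominant systems of [3]–[5], all driven by the same $A(t)$ and $D_t$. By (C1), the dynamics preserve the coordinatewise order of initial states and of arrivals.

Let $Z^k(t)\in\mathbb Z_+^k$ describe queues $1,\dots,k$ when the other queues always count as nonempty. Thus $Z^0$ has a single state and $Z^N=X$. Define the service offered to queue $k$ and its net input by

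$$\sigma_k(t)=\mathbf 1\big\{k\in D_t\big(S(Z^{k-1}(t))\cup\{k,\dots,N\}\big)\big\},\qquad \xi_k(t)=A_k(t)-\sigma_k(t).$$

We write $\xi_k[u,v)=\sum_{u\le t<v}\xi_k(t)$. Let

$$W_k(t+1)=(W_k(t)-\sigma_k(t))^++A_k(t),\qquad Y^k=(Z^{k-1},W_k).$$

If $W_k^\circ$ is the solution that starts from zero, then

$$W_k(t)=\max\{W_k(0)+\xi_k[0,t),\,W_k^\circ(t)\},\qquad W_k^\circ(t)\le M+\max_{u\le t}\xi_k[u,t).\tag{1}$$

From a common initial state, $Z^k\le Y^k$. If all systems start empty, then $Z^k\le(W_1,\dots,W_k)$ and all these processes increase stochastically in $t$. In that case $E\sigma_k(t)$ decreases to a limit $\varphi_k\ge\kappa$, and we put $\overline W_k=\sup_tEW_k(t)$. The stationary mean backlog is at most $\sum_k\overline W_k$.

Let $\Theta_k\ge1$ be the least number such that $Z^k$ reaches $0$ from every $z$ in mean time at most $\Theta_k\|z\|$. Let $\tau_k$ be the return time of $Z^k$ to $0$, and let $\beta_k=E\tau_k^2/E\tau_k$. In particular, $\Theta_0=\beta_0=1$. The stationary mean time to reach $0$ equals $(\beta_k-1)/2$, so

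$$\beta_k\le1+2\Theta_k\sum_{j\le k}\overline W_j.\tag{2}$$

In a slot with $A=0$ and $i\in D([N])$, no coordinate of $Y^k$ increases, and coordinate $i$ decreases if it is positive. Hence

$$\Pr{}_y\big(Y^k\text{ reaches }0\text{ within }k\|y\|\text{ slots}\big)\ge(\kappa\Pr(A=0))^{k\|y\|}.\tag{3}$$

**Lemma III.1.** *Suppose that $\Pr(A=0)>0$, that $\Theta_{k-1}$ and $\beta_{k-1}$ are finite, and that $\varphi_k-EA_k\ge s>0$. Let $n_0=\lceil2M^2\beta_{k-1}/s\rceil$.*

*(a) We have $\overline W_k\le C\beta_{k-1}/s$.*

*(b) Suppose that from every $y$ with $\|y\|\le n_0$, the chain $Y^k$ reaches $0$ within $T$ slots with probability at least $p$. Then $\Theta_k\le C\,\Theta_{k-1}(n_0+T)/(sp)$.*

*Proof.* See Appendix A. ∎

Combining the lemma with (2) and (3), we obtain by induction

$$\Pr(A=0)>0\ \text{ and }\ \varphi_j>EA_j\text{ for all }j\le k\quad\Longrightarrow\quad\Theta_k,\beta_k<\infty.\tag{4}$$

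For $k=N$ this is a sufficient condition for positive recurrence. The next lemma is the converse argument of [4], [5], adapted to correlated arrivals and with an explicit margin.

**Lemma III.2.** *If $A$ is stable, the aggregators can be labelled so that, under $A^\varepsilon$, we have $\varphi_k-EA^\varepsilon_k\ge\kappa\varepsilon$ for every $k$.*

*Proof.* Suppose that labels $1,\dots,k-1$ have been assigned. Since $\Pr(A^\varepsilon=0)\ge\varepsilon^{NM}$, the chain $Z^{k-1}$ under $A^\varepsilon$ is positive recurrent by (4). For an unlabelled queue $j$, let $\sigma_{(j)}$ and $\varphi_{(j)}$ be the values of $\sigma_k$ and $\varphi_k$ if $j$ receives label $k$.

Assume that $EA_j>\varphi_{(j)}$ for every unlabelled $j$. Start the system with arrivals $A$ from $n$ packets in each unlabelled queue and none elsewhere. While the unlabelled queues are nonempty, the labelled ones dominate $Z^{k-1}$. Queue $j$ then has at most $\sigma_{(j)}(t)$ departures in slot $t$. By the ergodic theorem, the partial sums of $A_j-\sigma_{(j)}$ tend to infinity almost surely. For large $n$, with positive probability, the unlabelled queues therefore never empty and tend to infinity. This contradicts stability.

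So $EA_j\le\varphi_{(j)}$ for some $j$, and $\varphi_{(j)}-(1-\varepsilon)EA_j\ge\varepsilon\varphi_{(j)}\ge\kappa\varepsilon$. We give this queue label $k$. ∎

## IV. Upper Bounds for the Mean Delay

In this section the arrivals are $A^\varepsilon$ for a stable $A$, and we omit the superscript. The labels are those of Lemma III.2, and $s=\kappa\varepsilon$.

### A. Strong MPR and Up to Three Aggregators

**Theorem IV.1.** *If $N\le2$, or if the channel has strong MPR, then $B(\varepsilon)\le C/\varepsilon$. If $N=3$, then $B(\varepsilon)\le C/\varepsilon^3$.*

Call level $k$ *contracting* if there are $w_1,\dots,w_k>0$ such that

$$F_k(S)=\sum_{i\in S}w_i\,\mu_i(S\cup\{k+1,\dots,N\})$$

is strictly increasing in $S\subseteq[k]$.

**Lemma IV.2.** *If levels $1,\dots,k-1$ are contracting, then $\overline W_j\le C/s$ for all $j\le k$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem IV.1.* Level $1$ is contracting by (C2), which settles $N\le2$.

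Under strong MPR, let $U=\{k+1,\dots,N\}$. Then $F_k(S)$ is the strictly increasing function $\sum_{i\in S\cup U}w_i\mu_i(S\cup U)$ minus the non-increasing function $\sum_{i\in U}w_i\mu_i(S\cup U)$. So every level is contracting.

Now let $N=3$. We already know that $\overline W_1,\overline W_2\le C/s$. For $i=1,2$, put $u_i=\mu_i(\{i,3\})$ and $v_i=\mu_i(\{1,2,3\})$. If $v_1/u_1+v_2/u_2>1$, then level $2$ is contracting with $w_i=1/u_i$, and $\overline W_3\le C/s$.

Otherwise, let $w=(u_2-v_2)/v_1>0$ and $\ell(z)=wz_1+z_2$. Flow conservation gives $\Pr(Z^1>0)=EA_1/v_1$ in steady state, so $\varphi_2=u_2-wEA_1$. Departures reduce $\ell(Z^2)$ on average by $u_2$ when queue $2$ is nonempty, and by $wu_1\ge u_2$ when only queue $1$ is nonempty. Away from the origin, the drift of $\ell(Z^2)$ is thus at most $EA_2-\varphi_2\le-s$. Hence $\Theta_2\le C/s$. Then (2) gives $\beta_2\le C/s^2$, and Lemma III.1(a) gives $\overline W_3\le C/s^3$. ∎

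### B. Any Number of Aggregators

Using (3) in Lemma III.1 bounds the backlog by a tower of exponentials whose height grows with $N$. We show that the height need not grow.

**Theorem IV.3.** *For every $N$ and every channel satisfying (C1) and (C2),*

$$B(\varepsilon)\le\exp\big(\varepsilon^{-C\ln(1/\varepsilon)}\big).$$

Call a quantity *moderate* if it is at most $\exp(C\ln^2(1/\varepsilon))$. Sums and products of a bounded number of moderate quantities are moderate.

The idea is that an empty system offers at least the stationary mean service, so a long queue can be drained by emptying the lower levels repeatedly. We first find a time scale on which this extra service is reliable.

**Lemma IV.4.** *Let $k\le N$ and $\varepsilon^C\le\theta\le s/4$. There is a moderate $Q$ such that, for every $n\ge Q$, some integer $m\in[n/Q,n]$ with $\theta m\ge1$ has the following property. If $Z^{k-1}(0)=0$, then with probability at least $1/2$ there is $v\in[m/2,m]$ with*

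$$\|Z^{k-1}(v)\|\le\theta m\qquad\text{and}\qquad\xi_k[0,v)\le-sm/4.$$

*Proof.* See Appendix C. ∎

**Lemma IV.5.** *For each $k$ there are $\Lambda_k\in[1,Cs^{-k}]$ and a moderate $Q_k$ with the following property. If $\|y\|\le n$ and $n\ge1$, then $Y^k$ reaches $0$ from $y$ within $\Lambda_kn$ slots with probability at least $\exp(-Q_k(\log_22n)^k)$. The same holds for $Z^k$.*

*Proof.* We use induction on $k$. The claim for $Z^0$ is trivial, and the claim for $Z^k$ follows from $Z^k\le Y^k$. Put $\Lambda=\Lambda_{k-1}$ and $\theta=s/(8M\Lambda)$, and take $Q$ from Lemma IV.4.

Suppose that $n\ge4MQ$, and let $m$ be the scale that Lemma IV.4 provides for $n/(4M)$. We show how to halve $n$. First, require that $Z^{k-1}$ empties within $\Lambda n$ slots. At that time $W_k\le2M\Lambda n$. Then require $r=\lceil16M\Lambda n/(sm)\rceil$ successive rounds, each with two steps:

1. The event of Lemma IV.4 occurs, and we stop at the first suitable $v$.
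2. The chain $Z^{k-1}$ empties within a further $\Lambda\theta m=sm/(8M)$ slots.

A round lasts at most $2m$ slots, and its net input to queue $k$ is at most $-sm/8$. By (1), it takes $W_k=x$ to at most $\max\{x-sm/8,\,2Mm\}$, where $2Mm\le n/2$. After $r$ rounds, therefore, $\|Y^k\|\le n/2$.

This takes at most $C\Lambda n/s$ slots. By the strong Markov property, it has probability at least

$$\exp\big(-(r+1)[\ln2+Q_{k-1}(\log_22n)^{k-1}]\big),$$

and $r\le C\Lambda Q/s$ is moderate.

After at most $\log_2 2n$ halvings, the norm is below $4MQ$. By (3), the system then empties with probability at least $\exp(-CQ\ln(1/\varepsilon))$. Adding the durations and multiplying the probabilities proves the claim. ∎

*Proof of Theorem IV.3.* Suppose that $\ln\Theta_j$ and $\ln\beta_j$ are moderate for $j<k$. Then $\ln n_0$ is moderate. Apply Lemma III.1(b) with $T=\Lambda_kn_0$ and $p=\exp(-Q_k(\log_22n_0)^k)$. It shows that $\ln\Theta_k$ is moderate. By Lemma III.1(a) and (2), so is $\ln\beta_k$. Finally, the mean backlog is at most $C\sum_{k<N}\beta_k/s$. ∎

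## V. Lower Bounds for the Mean Delay

### A. Four Aggregators

We call aggregators $1,2,3$ the *core*. The channel is as follows.

- If exactly one core queue is nonempty, its packet is received.
- If at least two core queues are nonempty, the sink picks $I$ uniformly from $\{1,2,3\}$. It receives a packet from aggregator $I$ if that queue is nonempty, and no other core packet.
- Aggregator $4$ does not affect the core. It succeeds surely if at most one core queue is nonempty, and otherwise independently with probability $1/3$.

Conditions (C1) and (C2) hold with $\kappa=1/3$.

**Theorem V.1.** *On this channel, for every sufficiently small $\varepsilon$ there is an arrival law $A$ on $\{0,1\}^4$ such that the system is positive recurrent under $A$, every arrival rate of $A^\varepsilon$ is at least $1/4$, and the stationary mean backlog and mean delay under $A^\varepsilon$ are at least*

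$$\exp\Big(c\big/\sqrt{\varepsilon\ln(1/\varepsilon)}\Big).$$

The same follows for $N>4$ by adding aggregators that do not interact with the others.

We use arrival laws $A(\delta,\eta)$ in which $A_4$ is an independent Bernoulli variable with mean $9/10$. With probability $\eta$, the core receives the *burst* $(1,1,1)$. Otherwise it receives nothing with probability $\delta$, and one packet at a uniformly chosen queue with probability $1-\delta$.

**Remark 1.** The core traffic is of the overflow type considered in [1]. Take one saturated sensor per area and a sink that usually decodes two of the three packets, sometimes all three, and very rarely none. Passing to $A^\varepsilon$ means that each aggregator overhears its sensor with probability $1-\varepsilon$.

Let $L$ be the total backlog of the core. When $\eta=0$, the set $\{L\le1\}$ is absorbing, and there aggregator $4$ is served in every slot. When $L\ge2$, the core wastes a slot whenever the sink picks an empty queue, while $L$ can decrease only in the rare slots without arrivals. A single burst can therefore start a very long congestion period. As in [11], [12], such periods produce a large backlog at the queue that they starve. The difficulty is to keep the system stable *before* the erasures, when the periods are longer still.

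For $\eta=0$, let $\tau$ be the first time that $L\le1$, and let $h_\delta(x)=E_x\tau$. This function is increasing in $x$. Put

$$R=\lceil6/\delta\rceil,\qquad H(\delta)=h_\delta(R,R,R).$$

For any $\eta$, the core is dominated by the process

$$U_i(t+1)=(U_i(t)-\mathbf 1\{I(t)=i\})^++A_i(t),\qquad i=1,2,3.$$

**Lemma V.2.** *For all sufficiently small $\delta$:*

*(a) $h_\delta(x)\le H(\delta)+\sum_ix_i^2$;*

*(b) $c\,\delta^{-1/2}\le\ln H(\delta)\le\delta^{-2}$;*

*(c) $h_\delta(1,1,1)\ge c\,\delta H(\delta)$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem V.1.* Let $\delta\ge\varepsilon$ be small, and take $A=A(\delta,\eta)$ with $\eta=1/(40H(\delta))$. By Lemma V.2(b), $\eta\le\delta/6$.

*Stability under $A$.* The core rates are below $1/3=\kappa$, so the core is positive recurrent by (4). Each $U_i$ is a birth–death chain with drift at most $-\delta/6$ away from zero. Its stationary law has a geometric tail, and $EU_i^2\le C\delta^{-2}$.

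In steady state, condition on the time of the last burst. Just after it, the core is at most $U+(1,1,1)$, and from then on it evolves as if $\eta=0$. By Lemma V.2(a) and (b),

$$\Pr(L\ge2)\le\eta\,Eh_\delta\big(U+(1,1,1)\big)\le\eta\big(H(\delta)+C\delta^{-2}\big)\le1/20.$$

Hence $\varphi_4\ge19/20>EA_4$, and the whole system is positive recurrent by (4).

*Backlog under $A^\varepsilon$.* Define $\delta'$ by $1-\delta'=(1-\delta)(1-\varepsilon)$. The core arrivals now dominate those of $A(\delta',0)$. Start the core from $(1,1,1)$, and let $\tau'$ be the first time that $L\le1$. By Lemma V.2(c),

$$E\tau'\ge c\,\delta'H(\delta').\tag{5}$$

Suppose that $L(u)\ge2$. At least one packet remains after service, and a packet arrives at another core queue with probability at least $\frac23(1-\delta')\ge0.6$. Given the history before slot $u$, the mean of $\sigma_4(u+1)$ is then at most $0.6$, and that of $\xi_4(u+1)$ is at least $1/4$. Also $E\xi_4(0)\ge1/4$. Azuma's inequality, applied separately to the odd and the even slots, gives

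$$\Pr\big(\tau'>n,\ \xi_4[0,n)<n/8\big)\le2e^{-cn}.$$

Now consider the stationary system. By monotonicity, $\Pr(L\le1)\ge1/2$, and a complete burst occurs with probability at least $\eta/2$. For $n\ge0$, consider the event that $L(-n-1)\le1$, a complete burst occurs in slot $-n-1$, and $L\ge2$ at times $-n,\dots,0$. These events are disjoint. On the $n$th event the core equals $(1,1,1)$ at time $-n$, and $X_4(0)\ge\xi_4[-n,0)^+$. Therefore

$$EX_4\ge\frac\eta4\sum_{n\ge0}\frac n8\big(\Pr(\tau'>n)-2e^{-cn}\big)\ge c\,\eta\,(E\tau')^2\ge c\,\varepsilon^2\,\frac{H(\delta')^2}{H(\delta)}.\tag{6}$$

Here we used Jensen's inequality and (5), which also shows that $E\tau'$ is large.

*Choice of $\delta$.* Let $J=\lceil5\ln(1/\varepsilon)\rceil$. For $1\le j\le J+1$, let $\delta_j=1-(1-\varepsilon)^j\in[\varepsilon,j\varepsilon]$ and $g_j=\ln H(\delta_j)$. If $g_{j+1}<\frac23g_j$ for all $j\le J$, then $g_{J+1}<(2/3)^J\varepsilon^{-2}\le1$. This contradicts Lemma V.2(b).

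So $g_{j+1}\ge\frac23g_j$ for some $j\le J$. Take $\delta=\delta_j$, so that $\delta'=\delta_{j+1}$. Then

$$2g_{j+1}-g_j\ge g_{j+1}/2\ge c\big/\sqrt{\varepsilon\ln(1/\varepsilon)},$$

and (6) gives the backlog bound. The delay bound follows because the total arrival rate is at most $4$. ∎

### B. Three Aggregators on the Collision Channel

Theorem V.1 uses a specially chosen channel and correlated arrivals. The failure of the $1/\varepsilon$ law needs neither.

**Theorem V.3.** *For every $\nu>0$ there is $p_0<1$ with the following property. Consider three-user slotted ALOHA on the collision channel, with a common transmission probability $p\in(p_0,1)$. For every sufficiently small $\varepsilon$, there are independent Bernoulli arrivals $A$ such that the system is positive recurrent under $A$ and has stationary mean backlog at least $\varepsilon^{-2+\nu}$ under $A^\varepsilon$.*

*Proof.* See Appendix E. ∎

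**Remark 2.** Two aggressive users near their capacity are empty much more often than a fraction $\varepsilon$ of the time. A third user can exploit those slots and remain stable above its saturated service rate. It then builds up a large backlog whenever the first two stay nonempty for about $\varepsilon^{-2}$ slots.

## VI. Conclusions and Future Directions

We studied the backlog guarantees that a stability margin provides under (C1) and (C2), with bounded i.i.d. arrivals. The $1/\varepsilon$ law holds for two aggregators and under strong MPR. With three aggregators it can fail, but the backlog stays polynomial. With four, the worst case can be exponential in a power of $1/\varepsilon$. Stability conditions alone are therefore not enough for dimensioning such networks.

The bounds do not match exactly. For $N=3$, the worst exponent lies between $2$ and $3$. For $N\ge4$, we do not know whether $\ln B(\varepsilon)$ is always polynomial in $1/\varepsilon$. It is also open whether superpolynomial growth can occur with independent arrivals, with Rayleigh fading at a single sink, or with one arrival law $A$ that does not depend on $\varepsilon$.

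## Appendix A: Proof of Lemma III.1

Write $\tau,\beta,\Theta$ for $\tau_{k-1},\beta_{k-1},\Theta_{k-1}$. Let $V_n$ be the value of $W_k$ at the successive visits of $Z^{k-1}$ to $0$. By (1),

$$V_{n+1}=\max\{V_n+\xi,\zeta\}.$$

The triples $(\xi,\zeta,\tau)$ are i.i.d. over cycles, with $|\xi|\le M\tau$, $0\le\zeta\le M\tau$ and $E\xi\le-sE\tau$.

(b) For $V_n>0$,

$$V_{n+1}-V_n\le\xi+(2M\tau-V_n)^+\le\xi+M^2\tau^2/V_n.$$

For $V_n>n_0$, the right side has mean at most $-sE\tau/2$. So the set $G=\{Z^{k-1}=0,\ W_k\le n_0\}$ is reached from $(0,x)$ in at most $2x/s$ slots on average.

From a general state $y$, the chain $Z^{k-1}$ empties in mean time at most $\Theta\|y\|$. At that time $W_k$ has mean at most $(1+M\Theta)\|y\|$. Hence $G$ is reached in mean time at most $C\Theta\|y\|/s$.

From $G$, an attempt of $T$ slots reaches $0$ with probability at least $p$. A failed attempt ends at norm at most $n_0+MT$. The mean time to reach $0$ is thus at most

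$$C\Theta\|y\|/s+p^{-1}\big(T+C\Theta(n_0+MT)/s\big).$$

Since $Z^k\le Y^k$, this proves (b).

(a) By (b) and (3), $Y^k$ is positive recurrent. It is aperiodic because $\Pr(A=0)>0$. From the empty state, $V_n$ increases stochastically, and $V_{n+1}^2\le(V_n+\xi)^2+\zeta^2$. As in [10],

$$0\le EV_{n+1}^2-EV_n^2\le-2s\,E\tau\,EV_n+2M^2E\tau^2,$$

so $EV_n\le M^2\beta/s$. Within a cycle, $W_k\le V_n+M\tau$. The cycle formula for the stationary mean gives $\overline W_k\le M^2\beta/s+M\beta$. ∎

## Appendix B: Proof of Lemma IV.2

Let $j\le k$, and run two copies $Z\le Z'$ of $Z^{j-1}$ from states $z\le z'$. The nonnegative process $\sum_iw_i(Z'_i-Z_i)$ has drift $F_{j-1}(S(Z))-F_{j-1}(S(Z'))$. This is at most $-c$ when the two sets differ, and zero otherwise. So the expected number of slots in which they differ is at most $C|z'-z|$.

It follows that

$$f_j(z)=\sum_{t\ge0}\big(E_0\sigma_j(t)-E_z\sigma_j(t)\big)$$

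is Lipschitz with constant $C$ and satisfies $0\le f_j(z)\le C|z|$. Its one-step drift at $z$ is $E_z\sigma_j(0)-\varphi_j$. Start all systems empty. Then

$$\mathcal M_j(t)=\xi_j[0,t)+(\varphi_j-EA_j)\,t+f_j(Z^{j-1}(t))$$

is a martingale with increments bounded by $C$.

Fix $t$ and $a\in(0,1]$, and set

$$\Omega=\max_{j\le k}\ \max_{v\le t}\big(|\mathcal M_j(t)-\mathcal M_j(v)|-a(t-v)\big).$$

For $v\le u\le t$,

$$\xi_j[v,u)\le2\Omega+2a(t-v)-s(u-v)+C\sum_{i<j}W_i(v).$$

Write $t-v=(t-u)+(u-v)$ and use (1). Induction on $j$ gives constants $C_j$, independent of $a$ and $s$, such that

$$W_j(u)\le C_j\big(1+\Omega+a(t-u)\big)\qquad\text{for all }u\le t,$$

provided that $a\le c_0s$ for a small constant $c_0$. This condition makes the coefficient of $u-v$ nonpositive at each step.

It remains to bound $E\Omega$. Let $G_n$ be the maximum of $|\mathcal M_j(t)-\mathcal M_j(v)|$ over $j\le k$ and $(t-n)^+\le v\le t$. The Burkholder–Davis–Gundy inequality gives $EG_n^4\le Cn^2$. Let $n_i=2^i\lceil a^{-2}\rceil$. Since $(g-b)^+\le g^4/b^3$ for $g\ge0$ and $b>0$,

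$$E\Omega\le EG_{n_0}+\sum_{i\ge1}E(G_{n_i}-an_i/2)^+\le\frac Ca+\sum_{i\ge1}\frac{C}{a^3n_i}\le\frac Ca.$$

Taking $a=c_0s$ and $u=t$ gives $EW_j(t)\le C/s$. ∎

## Appendix C: Proof of Lemma IV.4

Start all systems empty, and let $a_j(b)=-E\xi_j[0,b)/b$. This quantity lies in $[s,1]$ and is non-increasing in $b$. Put

$$\omega=\frac1{32N^2},\qquad P=\Big\lceil\frac{256NM^2}{\theta^{2}}\Big\rceil,\qquad J=\Big\lceil\frac{N\ln(1/s)}{\omega}\Big\rceil+1,\qquad Q=2P^J.$$

Then $Q$ is moderate. Consider the scales $b_i=\lfloor n/P^J\rfloor P^i$ for $0\le i\le J$. The products $\prod_ja_j(b_i)$ lie in $[s^N,1]$, and $(1-\omega)^J<s^N$. So there is $i<J$ such that $a_j(b_{i+1})\ge(1-\omega)a_j(b_i)$ for every $j$. Let $b=b_i$, $m=Pb$ and $a_j=a_j(b)$. Then $m\in[n/Q,n]$ and $\theta m\ge2M$.

Let $\tilde\xi_j$ be the net input when $Z^{j-1}$ is emptied at every multiple of $b$. By monotonicity, $e_j:=\xi_j-\tilde\xi_j\ge0$. Moreover,

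$$Ee_j[0,m)=m\big(a_j-a_j(m)\big)\le\omega a_jm.$$

By Markov's inequality, with probability at least $3/4$,

$$e_j[0,m)\le a_jm/(8N)\qquad\text{for all }j.\tag{7}$$

The sums of $\tilde\xi_j$ over the $P$ blocks are i.i.d., bounded by $Mb$ in absolute value, and have mean $-a_jb$. By Kolmogorov's inequality, with probability at least $3/4$ all their centered partial sums are at most $\theta m/8$ in absolute value, for all $j$. In that case, for all $j$ and all $0\le u\le v\le m$,

$$\tilde\xi_j[u,v)+a_j(v-u)\le\theta m/4+2(M+1)b\le\theta m/2.\tag{8}$$

Assume (7) and (8), which hold together with probability at least $1/2$. Call $v\le m$ *bad for $j$* if $e_j[u,v)>a_j(v-u)$ for some $u<v$. Take the largest bad $v$ with a corresponding $u$, then the largest bad time not exceeding $u$, and continue. This covers the bad times by disjoint intervals $(u,v]$ of total length at most $e_j[0,m)/a_j\le m/(8N)$. Hence some $v\in[m/2,m]$ is bad for no $j$.

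For this $v$, (8) gives $\xi_j[u,v)\le\theta m/2$ for all $u\le v$. By (1), $W_j(v)\le M+\theta m/2\le\theta m$ for every $j$, so $\|Z^{k-1}(v)\|\le\theta m$. Finally,

$$\xi_k[0,v)\le-a_km/2+\theta m/2+a_km/8\le-sm/4.\qquad∎$$

## Appendix D: Proof of Lemma V.2

Here $\eta=0$, so $L$ changes by at most one in each slot.

**(a)** The drift of $\sum_iU_i^2$ is at most $3-\frac23\delta|U|$, which is at most $-1$ when $|U|\ge R$. So $U$ reaches $\{|u|\le R\}$ from $x$ in mean time at most $\sum_ix_i^2$. At that time the core is at most $(R,R,R)$.

**(b)** From a state at most $(R,R,R)$, the core empties within $3R$ slots with probability at least $(\delta/3)^{3R}$. After a failure it is at most $(4R,4R,4R)$. By the argument in (a), it is again at most $(R,R,R)$ after mean time at most $48R^2$. Thus

$$H(\delta)\le(3R+48R^2)(3/\delta)^{3R}\le\exp(\delta^{-2}).$$

For the lower bound, let $n=\lfloor(120\delta)^{-1/2}\rfloor$ and suppose that $2\le L\le n$. While all three queues are nonempty, $L$ cannot increase and $X_1^2$ has drift at least

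$$(4-\delta)/9-2\delta n/3\ge1/3.$$

So $L$ changes or some queue empties within mean time $3n^2$.

If exactly two queues are nonempty, $L$ increases with probability $(1-\delta)/3\ge1/4$. If exactly one is nonempty, two are nonempty in the next slot with probability $\frac23(1-\delta)\ge1/2$. In either case, $L$ changes within two slots with probability at least $1/8$. The mean time to the next change of $L$ is therefore at most $8(3n^2+2)\le40n^2$.

A decrease requires a slot without arrivals. By Wald's identity, the next change is a decrease with probability at most $40n^2\delta\le1/3$. Hence $2^{-L}$, observed at the changes, is a supermartingale while $2\le L\le n$. From $L=n$, the probability of reaching $1$ before $n+1$ is then at most $2^{1-n}$. Starting from $(R,R,R)$, the mean number of such attempts is at least $2^{n-1}$. This gives $H(\delta)\ge2^{n-1}$.

**(c)** We proceed in two steps.

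*Step 1: for each fixed integer $K\ge1$, the backlog reaches $3KR$ before $\tau$ with probability at least $c_K\delta$.* Define

$$\psi_i(x)=x_i+9|x|-2\cdot\mathbf 1\{\text{exactly one queue is nonempty}\},\qquad\Psi=\sum_{i=1}^3e^{\theta\psi_i},\qquad\theta=200\delta.$$

We check that $Ee^{\theta\Delta\psi_i}\ge1$ at every state with $L\ge2$.

- If one queue is nonempty, then $E\Delta\psi_i\ge\frac{1-\delta}3-1-9\delta+\frac43(1-\delta)>0$, and Jensen's inequality applies.
- If two queues are nonempty, then $E\Delta\psi_i\ge-\frac\delta3+9(\frac13-\delta)-2>0$, and Jensen's inequality applies again.
- If all three are nonempty, the indicator remains zero. Then $E\Delta\psi_i=-28\delta/3$, $|\Delta\psi_i|\le10$, and $\Pr(\Delta\psi_i=1)=\frac29(1-\delta)\ge\frac15$. Since $e^y\ge1+y+y^2/4$ for $|y|\le1$, we get $Ee^{\theta\Delta\psi_i}\ge1-28\theta\delta/3+\theta^2/20\ge1$.

So $\Psi$ is a submartingale up to time $\tau$. It starts at $3e^{28\theta}$. It is at most $3e^{8\theta}$ at time $\tau$, and at most $3e^{30\theta KR}$ while $L\le3KR$. Since $\theta R\le1400$, optional stopping shows that the probability in question is at least

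$$(e^{28\theta}-e^{8\theta})\,e^{-30\theta KR}\ge c_K\delta.$$

When $L=3KR$, some queue holds at least $KR$ packets. By symmetry and monotonicity, $h_\delta(1,1,1)\ge c_K\delta\,h_\delta(KR,0,0)$.

*Step 2: for a suitable constant $K$, we have $h_\delta(KR,0,0)\ge cH(\delta)$.* For $i=2,3$, let $G_i(t)=\sum_{u<t}(A_i(u)-\mathbf 1\{I(u)=i\})$. These walks have drift $-\delta/3$, and $\delta R\le7$. Their joint covariance converges to a nonsingular matrix as $\delta\to0$. By the central limit theorem, there is $c_0>0$ such that, for all small $\delta$,

$$\Pr\big(G_2(R^2)\ge R,\ G_3(R^2)\ge R\big)\ge2c_0.$$

By the inequalities of Kolmogorov and Markov, there is an integer constant $K_0$ such that the following holds with probability at least $1-c_0$. Up to time $R^2$, both $|G_i|$ stay at most $K_0R$, and at most $K_0R$ slots have no core arrival.

Take $K=5K_0+3$, start from $(KR,0,0)$, and assume both events. While $X_1>0$, queues $2$ and $3$ follow the recursion of $U$. By (1),

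$$G_i(t)\le X_i(t)\le1+2K_0R,\qquad i=2,3.$$

Since $L(t)\ge(K-K_0)R$, we get $X_1(t)\ge3R-2\ge R$. By induction on $t$, these bounds hold up to time $R^2$. So with probability at least $c_0$, the core reaches a state at least $(R,R,R)$ before $\tau$. ∎

## Appendix E: Proof of Theorem V.3

Fix $a\in(0,1/4)$, to be chosen small at the end. Put

$$\mu=p(1-p)^2,\qquad r=\frac p{1-p},\qquad\rho=-\frac{\mu}{2(1-\mu)}\in(-0.1,0).$$

Let $p$ be so close to $1$ that $r\ge16/a$ and $\pi/\arccos(-\rho)\le2+a$. In this appendix $c$, $C$ and $K$ may depend on $p$ and $a$, while $C_0,\dots,C_3$ are absolute constants. Let $d=\varepsilon^{3a}$, and let $A$ have rates $(\mu-\varepsilon,\ \mu-\varepsilon,\ \mu+d)$.

*Step 1: stability under $A$.* By (4), $Z^2$ has a stationary law $\pi_2$. Following the method of [15], we use a power of a quadratic form. For $z=(x,y)$, let

$$q(z)=xy+(x^2+y^2)/r,\qquad V=q^{1-a}.$$

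When $x,y>0$, the increment of $Z^2$ has mean $(-\varepsilon,-\varepsilon)$. Its second-moment matrix is $2\mu(1-\mu)\Gamma+O(\varepsilon)$, where $\Gamma$ has unit diagonal and off-diagonal entry $\rho$. We have

$$\operatorname{tr}(\Gamma\nabla^2V)=(1-a)\,q^{-1-a}\big[(4/r+2\rho)\,q-a\,\nabla q^{\mathsf T}\Gamma\nabla q\big].$$

Since $q\le x^2+y^2$ and $\nabla q^{\mathsf T}\Gamma\nabla q\ge(x^2+y^2)/2$, the bracket is at most $-a(x^2+y^2)/4$. Also $\partial_xV+\partial_yV\ge c|z|^{1-2a}$.

When $x=0<y$, the mean increment is $(\mu-\varepsilon,-r\mu-\varepsilon)$. Its inner product with $\nabla q=(y,2y/r)$ is at most $-\mu y$. The other axis is symmetric.

By Taylor's formula, there is $K$ such that, for small $\varepsilon$ and $|z|\ge K$, the drift of $V$ is at most

$$-c\big(|z|^{-2a}+\varepsilon|z|^{1-2a}\big)\le-c\,\varepsilon^{2a}.$$

Elsewhere the drift is at most $C$. Averaging over time gives $\pi_2(|z|<K)\ge c\varepsilon^{2a}$. From this finite set, the chain is at the origin after $K$ slots with probability at least $c$. Hence $\pi_2(0)\ge c\varepsilon^{2a}$, and for small $\varepsilon$

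$$\varphi_3\ge\mu+(p-\mu)\,\pi_2(0)>\mu+d.$$

The system is positive recurrent by (4).

*Step 2: reduction to a random walk.* Under $A^\varepsilon$, the rates satisfy $\lambda_1=\lambda_2\in[\mu-2\varepsilon,\mu]$ and $\lambda_3\ge\mu+d/2$. By monotonicity, $\Pr(X_1=0)\ge\pi_2(0)$ in steady state.

Let $G$ be the random walk that starts at $(1,1,1)$ and has the increments of $X$ with all queues nonempty. Let $T$ be its exit time from the open orthant. For $n\ge0$, consider the event that $X_1(-n-1)=0$, all three queues receive a packet in that slot, and all are nonempty at times $-n,\dots,0$. These events are disjoint, and comparison with $G$ gives

$$EX_3\ge c\,\varepsilon^{2a}\sum_{n\ge0}E[G_3(n);\,T>n].\tag{9}$$

*Step 3: a long excursion.* We use the following result of Denisov and Wachtel [16, Theorems 1 and 3, Example 2, Remark 4]. Take a centered random walk in $\mathbb R^k$ with bounded increments and nonsingular covariance. Start it at a point of the open orthant from which it can move arbitrarily far along the diagonal without leaving the orthant. Then its probability of staying in the orthant for $n$ steps is asymptotic to a positive multiple of $n^{-b_k/2}$. Given this event, its position divided by $\sqrt n$ converges to a law with a positive density on the orthant.

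The exponent $b_k$ is the degree of the positive homogeneous harmonic function vanishing on the boundary of the cone obtained by normalizing the covariance. In our case $b_2=\pi/\arccos(-\rho)\le2+a$. Since $|\rho|<0.1$, the normalized three-dimensional cone contains a fixed circular cone. So $b_3\le C_0$ by domain monotonicity.

Let $\widetilde{\Pr}$ refer to the rates $(\mu,\mu,\lambda_3)$, and put $n_1=\lceil\varepsilon^{-8a}\rceil$ and $n_2=\lceil\varepsilon^{-2}\rceil$. Raising the third rate only raises $G_3$. The result for $k=3$ with rates $(\mu,\mu,\mu)$ therefore gives

$$\widetilde{\Pr}\big(T>n_1,\ G_3(n_1)\ge\varepsilon^{-4a}\big)\ge c\,\varepsilon^{4C_0a}.$$

Given this event, $G_1$ and $G_2$ stay positive for $n_2$ more slots with probability at least $c\varepsilon^{2+a}$, by the result for $k=2$. The coordinate $G_3$ has bounded increments and drift at least $d/2$. By the exponential maximal inequality, the conditional probability that $G_3(n_1+u)\le du/4$ for some $u\ge0$ is at most $\exp(-c\varepsilon^{-a})$. So the event

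$$\mathcal E=\{T>n_1+n_2,\ \ G_3(n_1+u)>du/4\text{ for }0\le u\le n_2\}$$

satisfies $\widetilde{\Pr}(\mathcal E)\ge c\,\varepsilon^{2+C_1a}$.

This event depends on $O(\varepsilon^{-2})$ slots. The laws $\widetilde{\Pr}$ and $\Pr$ differ only by $O(\varepsilon)$ in two Bernoulli parameters. On these slots, the likelihood ratio therefore has moment of order $1+1/a$ at most $(1+C\varepsilon^2)^{C\varepsilon^{-2}}\le C$. Hölder's inequality gives

$$\Pr(\mathcal E)\ge c\,\widetilde{\Pr}(\mathcal E)^{1+a}\ge c\,\varepsilon^{2+C_2a}.$$

By (9),

$$EX_3\ge c\,\varepsilon^{2a}\,d\,n_2^2\,\Pr(\mathcal E)\ge c\,\varepsilon^{-2+C_3a}.$$

Choosing $a<\nu/C_3$ completes the proof. ∎
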